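# A Flexible Minimum Residual Method That Deflates a Rank-$k$ Preconditioning Error with $O(k)$ Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsingular, possibly non-Hermitian systems $Ax=b$ with a variable, possibly nonlinear preconditioner. Each application is assumed to solve, to relative residual $\mu<1$, a system with a fixed unknown matrix $M$ such that $\operatorname{rank}(M-A)\le k$. Exact deflation of $k$ directions would then give the convergence factor $\mu$. For every $\nu\in(\mu,1)$ we construct a method with deflated restarting that stores $O(k)$ vectors and reduces the residual by the factor $\nu$ per application, apart from $O(k\log(2\beta)\log(2\beta\kappa))$ applications in total over any sequence of right-hand sides. Here $\kappa\ge1$ bounds $\|MA^{-1}\|$, and $\beta\ge1$ bounds the relative residual of an application with respect to $A$. The method is given $k,\mu,\beta$ and is analyzed in exact arithmetic. The constants depend only on $\nu-\mu$ and are large; a simpler variant has small constants when $\mu\le1/10$. For fixed $\mu$, $\nu$, and $\beta\ge2$, the worst-case count is optimal up to a constant factor among methods that combine preconditioned vectors. In contrast, FGMRES-DR and FGCRO-DR can stagnate forever under the same assumption, even when $k=1$ and $\mu$ is arbitrarily small.

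**Key words.** flexible subspace methods, variable preconditioning, deflated restarting, subspace recycling, convergence analysis

**AMS subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction

A preconditioner that is itself an iterative process is seldom linear, and it changes from one application to the next. The method of Axelsson and Vassilevski [1], FGMRES [19], GMRESR [23], and GCRO [9] were designed to accept such inner iterations. A different difficulty arises when a preconditioner is effective except on a few directions, because a restarted method keeps losing what it has learned about them. GMRES-DR [16] and GCRO-DR [18] therefore retain some harmonic Ritz vectors, and the latter also carries them from one system to the next. The two lines of work meet in FGMRES-DR [11] and in the FGCRO-DR method of Carvalho, Gratton, Lago, and Vasseur [7], which is our starting point.

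The purpose of these methods can be put as follows. If a variable preconditioner fails only on $k$ unknown directions, then storage proportional to $k$ should suffice to find them once, and to solve all later systems nearly as fast as with exact deflation. The experiments in [7, 11] are encouraging. However, the analysis in [7] concerns algebraic equivalence and cost per cycle, and leaves stagnation and breakdown aside. To our knowledge, no method has been proved to have this property.

The available theory treats the ingredients separately. For variable preconditioning, suppose that $z$ is returned for the input $v$. If $\|v-Az\|\le\mu\|v\|$, a method that preconditions its residual converges with factor $\mu$ [23]. Güttel and Nyman [12] showed that under this hypothesis unrestarted FGMRES is guaranteed to converge exactly when $\mu\le1/2$. In [13] they assume instead that $\|v-Mz\|\le\mu\|v\|$ for a reference matrix $M$, and obtain the Elman factor of $AM^{-1}$ plus $4\mu$. A single small eigenvalue of $AM^{-1}$ makes this bound void.

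Outliers are covered by the theory of unrestarted GMRES for a fixed matrix, including matrices of the form identity plus low rank plus small norm [5, 6]. Bounds for deflated methods typically suppose that a good deflation space is already available [18, Theorem 3.1], [22]. The survey [21] notes how little convergence analysis exists for recycling.

We keep the hypothesis $\|v-Mz\|\le\mu\|v\|$, but replace the condition on the field of values by $\operatorname{rank}(M-A)\le k$. The matrix $M$ is fixed and unknown. With $\beta$ and $\kappa$ as in the abstract, we obtain three results in exact arithmetic.

1. For all $\mu<\nu<1$, a restarted method with $O(k)$ vectors attains the factor $\nu$ at a total extra cost of $O(k\log(2\beta)\log(2\beta\kappa))$ preconditioner applications (Theorem 3.7). This is our main result. Neither the storage nor the admissible inner tolerance depends on $\kappa$. No symmetry, definiteness, or eigenvector conditioning is assumed, and no product with $A^H$ is used.
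2. In sufficiently high dimension, no method that combines preconditioned vectors can guarantee a factor below $\mu$, or avoid an extra cost of order $k\log\kappa$ on sequences of at least $k$ systems. A method that retains fewer than $k$ vectors can be made to pay an extra cost of order $\log\kappa$ for every system (Theorem 4.1).
3. FGMRES-DR and FGCRO-DR admit no such guarantee, whatever their restart parameters (Theorem 2.3).

The main obstacle is that inner errors can cancel the directions we are trying to find. Since these errors may be far larger than the small singular values of $AM^{-1}$, a perturbation argument is not available. We allow such cancellations and bound their number.

Several tools are borrowed. Treating a slow subspace directly and its complement by a stationary iteration goes back at least to [20, 4], and learning a coarse space from the failures of a solver is the principle of adaptive multigrid [3]. Our rule for enlarging the subspace comes from online principal component analysis [2]. The proofs adapt the perceptron argument [17], the error feedback of sigma-delta modulation [8], and a determinant inequality familiar in online regression [14].

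Section 2 states the assumption, examines harmonic Ritz restarting, and describes the new method. Section 3 contains its analysis. Section 4 gives the lower bounds and treats slowly changing matrices. Section 5 lists some remaining questions.

## 2. Flexible methods with deflated restarting

### 2.1. General setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The order on Hermitian matrices is $\preceq$. If $\Pi$ is an orthogonal projector, then $\Pi^\perp=I-\Pi$. Logarithms are natural, and arithmetic is exact.

**Setting.** Let $A\in\mathbb C^{n\times n}$ be nonsingular. A *call* submits a vector $v$ to the preconditioner, receives a vector $z$, and forms $Az$. The answer may depend in any way on $v$ and on the earlier calls. The vector $d=v-Az$ is the *defect* of the call.

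**Assumption 2.1.** *There are an integer $1\le k\le n$, constants $0<\mu<1$ and $\beta,\kappa\ge1$, and a matrix $M$ with*
$$\operatorname{rank}(M-A)\le k,\qquad \|MA^{-1}\|\le\kappa,$$
*such that every call satisfies*
$$\|v-Mz\|\le\mu\|v\|,\qquad \|v-Az\|\le\beta\|v\|.$$

Neither $M$ nor the inner residual $e=v-Mz$ is available to the method. We fix $U\in\mathbb C^{n\times k}$ with orthonormal columns and $\operatorname{range}(M-A)\subseteq\operatorname{range}(U)$. Then
$$d-e=(M-A)z\in\operatorname{range}(U). \tag{2.1}$$
If $A^{-1}U$ were known, one could submit the residual and minimize over $\operatorname{span}(z)+\operatorname{range}(A^{-1}U)$. By (2.1) this would reduce the residual by the factor $\mu$, which is the ideal rate we aim at.

It would not suffice to assume that $d$ is close to $\operatorname{range}(U)$. The preconditioner defined by $Az=(I-UU^H)v$ has that property, yet its outputs cannot reduce a residual in $\operatorname{range}(U)$.

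The assumption covers inexact solves with a linear preconditioner that leaves $k$ outliers.

**Proposition 2.2.** *Let $P$ be nonsingular and $1\le k<n$, and let $\sigma$ be the $(k+1)$st largest singular value of $I-AP$. Suppose that every call returns $z=P(v-f)$ for some $f$ with $\|f\|\le\eta\|v\|$. Then Assumption 2.1 holds for any $\mu\in(0,1)$ with $\mu\ge\eta+\sigma(1+\eta)$, and*
$$\beta=1+(1+\eta)\|AP\|,\qquad \kappa=\max\{1,(1+\sigma)\|(AP)^{-1}\|\}.$$

*Proof.* Write $I-AP=K+E$ with $\operatorname{rank}K\le k$ and $\|E\|=\sigma$, and set $M=A+KP^{-1}$. Then $MP=I-E$. Hence $v-Mz=f+E(v-f)$ and $MA^{-1}=(I-E)(AP)^{-1}$. The value of $\beta$ follows from the triangle inequality. ∎

Thus small singular values of $AP$ affect $\kappa$, while $\beta$ stays moderate as long as $\|AP\|$ does.

### 2.2. Restarting with harmonic Ritz vectors

We recall how FGMRES-DR$(m,\ell)$ and FGCRO-DR$(m,\ell)$ [7, Algorithm 1] act when every call returns $z=Pv$. Each cycle minimizes the residual over corrections in $P\mathcal W$, where $\dim\mathcal W=m$. In the first cycle $\mathcal W$ is the Krylov subspace of $AP$ and the initial residual.

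A nonzero $y\in\mathcal W$ is a harmonic Ritz vector with value $\vartheta\in\mathbb C$ if $APy-\vartheta y\perp AP\mathcal W$. Both methods retain the span $\mathcal Y$ of $\ell$ such vectors, usually those with the smallest $|\vartheta|$. They then take $m-\ell$ Arnoldi steps from the residual, orthogonalizing against $\mathcal Y$ (FGMRES-DR) or against $AP\mathcal Y$ (FGCRO-DR). The new space $\mathcal W$ is spanned by $\mathcal Y$ and the $m-\ell$ vectors submitted to the preconditioner.

For general matrices, harmonic Ritz values can behave almost arbitrarily [10]. The next result shows that deflation can also fail in a very favorable instance of Assumption 2.1.

**Theorem 2.3.** *Let $1\le\ell<m\le n-2$, $0<\mu<1$, and $0<\tau<1/2$, and let $u$ be a unit vector. For every sufficiently small $\lambda>0$, the matrix $A=I-(1-\lambda)uu^H$ has the following property. For each unit vector $b$ with $\tau\le|u^Hb|\le1-\tau$ there is a matrix $P$ with $\|I-P\|\le\mu$ such that FGMRES-DR$(m,\ell)$ and FGCRO-DR$(m,\ell)$, started from zero, run without breakdown and have residual norm $|u^Hb|$ after every cycle.*

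Here Assumption 2.1 holds with $M=I$, $k=1$, $\beta=2$, and $\kappa=1/\lambda$.

*Proof.* By unitary invariance it suffices to construct one triple $(u,b,P)$ with $u^Hb=t$ for each $t\in[\tau,1-\tau]$, with a threshold for $\lambda$ that is independent of $t$.

*Part I: A singular model.* Take orthonormal vectors $f_0,\dots,f_{m+1}$. Put $\mathcal H=\operatorname{span}(f_1,\dots,f_m)$, $t'=\sqrt{1-t^2}$, and $b=tf_0+t'f_1$. Define polynomials $\chi$ and $\pi$ by
$$\chi(\zeta)=\prod_{i=1}^{\ell}(1-\zeta/i)=1-\zeta\pi(\zeta),$$
so that $\chi(1)=0$, $\pi(1)=1$, and $\pi(0)>0$. On $\mathcal H$ let $B_1f_i=f_i+\eta f_{i+1}$ for $i<m$, and $B_1f_m=f_m$. Let $B$ equal $B_1$ on $\mathcal H$ and the identity on $\operatorname{span}(f_0,\dots,f_m)^\perp$, and let
$$Bf_0=(t'/t)\,\pi(B_1)^{-1}\chi(B_1)f_1 .$$
We fix $\eta>0$ so small that $B$ is well defined and $\|B+f_0f_0^H-I\|\le\mu/2$ for all $t$. Note that $f_0^HB=0$.

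Write $\mathcal K_j=\operatorname{span}(b,\dots,B^{j-1}b)$. Since $f_1$ is cyclic for $B_1$, so is $Bb=t'\pi(B_1)^{-1}f_1$. Consequently
$$B\mathcal K_m=\mathcal H,\qquad \mathcal K_{m+1}=\operatorname{span}(b)\oplus\mathcal H,\qquad \chi(B)b=b-\pi(B_1)Bb=tf_0. \tag{2.2}$$

*Part II: Construction of $u$ and $P$.* By (2.2) there is a unique $\varphi\in\mathcal K_{m+1}$ with $\varphi^Hb=0$ and $\varphi^HBy=f_0^Hy$ for all $y\in\mathcal K_m$. It depends continuously on $t$ and is therefore uniformly bounded. Moreover,
$$t\,\varphi^Hf_0=\varphi^H\bigl(b-B\pi(B)b\bigr)=-f_0^H\pi(B)b=-t\,\pi(0).$$
Hence $\|f_0+\lambda\varphi\|<1$ for small $\lambda>0$. Choose $s>0$ so that $u=f_0+\lambda\varphi+sf_{m+1}$ is a unit vector, and set
$$P=B+(1-\lambda)uf_0^H .$$
Then $u^Hb=t$. As $\lambda\to0$ we have $u\to f_0$ uniformly in $t$, so $\|I-P\|\le\mu$ for small $\lambda$. For $y\in\mathcal K_m$ we have $u^HBy=\lambda f_0^Hy$, which gives $APy=By$.

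*Part III: The cycles.* In the first cycle $\mathcal W=\mathcal K_m$ and $AP\mathcal W=\mathcal H$, so the residual becomes $tf_0=\chi(B)b$. A nonzero vector $y=\psi(B)b$ with $\deg\psi<m$ is a harmonic Ritz vector exactly when $By-\vartheta y$ is a multiple of $f_0$. This means that $(\zeta-\vartheta)\psi(\zeta)$ is a multiple of $\chi(\zeta)$. Up to scaling there are exactly $\ell$ such vectors, and they span $\mathcal Y=\mathcal K_\ell$.

Both $\mathcal Y$ and $AP\mathcal Y$ lie in $\mathcal K_{\ell+1}$. In either method the next cycle starts from a vector of $\mathcal K_{\ell+1}\setminus\mathcal K_\ell$. Its Arnoldi vectors thus lie successively in $\mathcal K_j\setminus\mathcal K_{j-1}$ for $j=\ell+1,\dots,m+1$. No breakdown occurs, and again $\mathcal W=\mathcal K_m$. The residual and the retained space never change. ∎

### 2.3. Restarting with defects

Relation (2.1) suggests learning from the defects. Our method maintains an orthogonal projector $\Pi$ and accepts a call only if $\|\Pi^\perp d\|\le\rho\|v\|$, where $\mu<\rho<1$. The defects of rejected calls, and of certain others, are *recorded*. A direction joins $\operatorname{range}(\Pi)$ once it has accumulated weight $\alpha$ among the records. After $m$ records the method restarts and keeps only $k$ dominant combinations of the recorded defects. A *cycle* is the period between two restarts.

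To remove the component $\Pi d$, the method also maintains a matrix $Z\in\mathbb C^{n\times n}$ with $Z=Z\Pi$. It seeks to enforce
$$\|\Pi^\perp AZ\|\le\delta^2,\qquad \|AZa\|\ge\delta\|a\|\quad\text{for all }a\in\operatorname{range}(\Pi). \tag{2.3}$$
A violation of the first condition is treated by a *refinement*, which is a Richardson step. Refinements are inexact and may cause a violation of the second condition. The offending direction is then discarded and rebuilt by a *renewal* of $T$ steps.

### 2.4. Algorithm

---

**Algorithm 1.** Parameters: positive integers $k,m,T$, and reals $\alpha\ge1$ and $\rho,\delta\in(0,1)$.

**Initialization.** Set $D=0_{n\times k}$ and perform NEWCYCLE.

**NEWCYCLE.** Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(D)$. Set $S=\alpha\Pi$ and $Z=0$.

**RECORD**$(v,z)$. Let $d=v-Az$ and $c=\Pi^\perp d$. If $c=0$, make no record. Otherwise:

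- Append the column $d/\|v\|$ to $D$, and set $S\leftarrow S+cc^H/\|c\|^2$.
- Let $\Pi$ be the spectral projector of $S$ for $[\alpha,\infty)$.
- If this is the $m$th record of the cycle, *restart*. That is, set $D\leftarrow DY/\sqrt2$, where $Y$ holds $k$ orthonormal dominant right singular vectors of $D$. Perform NEWCYCLE, abandon all work in progress, and return to step 1 with the same $x$ and $r$.

**PROBE**$(v)$. Call the preconditioner to obtain $z$. If $\|\Pi^\perp(v-Az)\|\le\rho\|v\|$, *accept* and return $z$. Otherwise *reject*, perform RECORD$(v,z)$, and call again with the same $v$.

**Outer step**, for an iterate $x$ with residual $r\neq0$:

1. Set $z_0=\text{PROBE}(r)$.
2. While (2.3) fails, do one of the following.
   - **Refinement**, if $\|\Pi^\perp AZ\|>\delta^2$. Let $a$ be a unit dominant right singular vector of $\Pi^\perp AZ$. Set $z=\text{PROBE}(-\Pi^\perp AZa)$ and $Z\leftarrow Z+za^H$.
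   - **Renewal**, otherwise. Choose a unit vector $a\in\operatorname{range}(\Pi)$ with $\|AZa\|<\delta$, and set $Z\leftarrow Z(I-aa^H)$. For $i=1,\dots,T$, set
   $$v_i=a-\Pi^\perp AZa,\qquad z_i=\text{PROBE}(v_i),\qquad Z\leftarrow Z+z_ia^H,$$
   and, if $i<T$, perform RECORD$(v_i,z_i)$.
3. Choose $\Delta x\in\operatorname{span}(z_0)+\operatorname{range}(Z)$ to minimize $\|r-A\Delta x\|$. Set $x\leftarrow x+\Delta x$ and $r\leftarrow r-A\Delta x$.

---

We add three comments.

- The state $(D,S,\Pi,Z)$ is kept between outer steps and between right-hand sides. The analysis allows any nonzero vector $r$ at each outer step.
- The invariant $Z=Z\Pi$ holds because every $a$ lies in $\operatorname{range}(\Pi)$, which only grows within a cycle (Lemma 3.1).
- No $n\times n$ matrix is formed. By induction, $\operatorname{range}(\Pi)\subseteq\operatorname{range}(S)\subseteq\operatorname{range}(D)$. It suffices to store a basis of $\operatorname{range}(D)$, the images under $Z$ and $AZ$ of a basis of $\operatorname{range}(\Pi)$, and matrices of order $O(m+k)$. This takes at most $3(m+k)+O(1)$ vectors. Apart from initial residuals, the only products with $A$ are those of the calls.

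The accepted call that supplies $z_0$ to step 3 is *regular*. Every other call is *extra*. Each completed outer step contains exactly one regular call, so our task is to bound the number of extra calls.

## 3. Analysis of the method

Throughout this section Assumption 2.1 holds, $\mu<\rho<1$, and
$$\gamma=1-\rho^2,\qquad \omega^2=1+\rho^2+\dots+\rho^{2(T-1)}\le1/\gamma .$$

### 3.1. Records and outer steps

**Lemma 3.1.** *Within a cycle, $\operatorname{range}(\Pi)$ never decreases and $S\preceq(\alpha+1)I$. After $R$ records, $\operatorname{rank}\Pi\le k+R/\alpha$.*

*Proof.* Since $c\perp\operatorname{range}(\Pi)$, a record leaves that subspace invariant under $S$ and does not change $S$ on it. On its complement the eigenvalues of $S$ are below $\alpha$ before the record, and thus below $\alpha+1$ afterwards. Finally, $\alpha\operatorname{rank}\Pi\le\operatorname{tr}S\le\alpha k+R$. ∎

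**Lemma 3.2.** *Every completed outer step satisfies $\|r-A\Delta x\|\le(\rho+\beta\delta)\|r\|$.*

*Proof.* By (2.3), the space $\mathcal V=\operatorname{range}(AZ)$ has dimension $\operatorname{rank}\Pi$, and $\|\Pi^\perp y\|\le\delta\|y\|$ for $y\in\mathcal V$. The largest principal angle between two spaces of equal dimension is symmetric in these spaces. Hence $\operatorname{dist}(y,\mathcal V)\le\delta\|y\|$ for $y\in\operatorname{range}(\Pi)$.

Let $d=r-Az_0$. The projector has only grown since $z_0$ was accepted, so $\|\Pi^\perp d\|\le\rho\|r\|$. Therefore
$$\operatorname{dist}(d,\mathcal V)\le\|\Pi^\perp d\|+\delta\|\Pi d\|\le(\rho+\beta\delta)\|r\|. \qquad ∎$$

To each record we attach its *excess*
$$\xi=\frac{\max\{0,\ \|c\|-\|\Pi^\perp e\|\}}{\|c\|+2\|v\|}\in[0,1], \tag{3.1}$$
where $\Pi$ is the projector just before the record. The excess measures the part of $c$ that the inner residual does not explain. We write $\Xi$ for the sum of $\xi^2$ over the records made so far in the cycle.

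Since $(s-\mu)/(s+2)$ increases with $s\ge0$, a rejected call satisfies
$$\xi\ge(\rho-\mu)/3. \tag{3.2}$$
An accepted call has $\|c\|\le\|v\|$. If it is passed to RECORD, factoring the difference of squares gives
$$\|\Pi^\perp e\|^2\ge\|c\|^2-6\xi\|v\|^2, \tag{3.3}$$
where we put $\xi=0$ if $c=0$.

### 3.2. Refinements and renewals

We fix a cycle and an instant at which no refinement or renewal is in progress. Let $J$ and $L$ be the numbers of renewals and refinements completed in this cycle, and let $q=\operatorname{rank}\Pi$. Let $\Lambda$ be the sum, over these refinements, of the norms of the vectors passed to PROBE.

Put $C=\Pi^\perp AZ$. Every update $Z\leftarrow Z+za^H$ uses an input $v=-Ca$ or $v=a-Ca$. Let $\Pi$ be the projector at acceptance, and let $c=\Pi^\perp(v-Az)$. Because the projectors are nested, the updated matrix satisfies $\Pi^\perp AZa=-c$. A complete refinement or renewal therefore has the effect
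$$C_{\rm new}=\Pi^\perp C_{\rm old}(I-aa^H)-ca^H, \tag{3.4}$$
where $\Pi$ and $c$ belong to its last call.

Within a renewal, let $c_i$ be the vector $c$ of the $i$th accepted call. Then $v_1=a$, and $v_{i+1}$ is the sum of $a$ and an orthogonal projection of $c_i$ that is perpendicular to $a$. Since $\|c_i\|\le\rho\|v_i\|$, we obtain
$$a^Hv_i=1,\qquad \|v_{i+1}\|^2\le1+\|c_i\|^2,\qquad 1\le\|v_i\|\le\omega,\qquad \|c_T\|\le\rho\omega. \tag{3.5}$$

The first lemma charges all refinements to the renewals.

**Lemma 3.3.** *We have*
$$\Lambda\le\frac{\rho\omega}{1-\rho}\,J,\qquad L\le\frac{\log(1+\omega^2\delta^{-4})}{\log(1/\rho)}\,J .$$

*Proof.* Let $\Psi(C)=\log\det(I+\rho^{-2}\delta^{-4}C^HC)$. Both $\|C\|_*$ and $\Psi(C)$ are nonnegative and vanish at the start of the cycle. Neither increases when $C$ is multiplied by an orthogonal projector, in particular when $\Pi$ grows.

Apply to (3.4) the triangle inequality, and then Fischer's determinant inequality for the splitting $a^\perp\oplus\operatorname{span}(a)$. This gives
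$$\|C_{\rm new}\|_*\le\|C_{\rm old}(I-aa^H)\|_*+\|c\|,$$
$$\Psi(C_{\rm new})\le\Psi\bigl(C_{\rm old}(I-aa^H)\bigr)+\log\bigl(1+\rho^{-2}\delta^{-4}\|c\|^2\bigr).$$
By (3.5), a renewal increases these quantities by at most $\rho\omega$ and $\log(1+\omega^2\delta^{-4})$, respectively.

In a refinement, the factor $I-aa^H$ deletes the singular value $\|v\|>\delta^2$ of $C_{\rm old}$, and $\|c\|\le\rho\|v\|$. Thus $\|C\|_*$ decreases by at least $(1-\rho)\|v\|$. With $s=\|v\|^2\delta^{-4}>1$, the quantity $\Psi$ decreases by at least
$$\log\frac{1+\rho^{-2}s}{1+s}\ge\log\frac{1+\rho^{-2}}2\ge\log\frac1\rho .$$
Summing the changes proves both bounds. ∎

To count the renewals, define the *gain* of a renewal as $\operatorname{Re}\,a^HM(z_1+\dots+z_T)$. Let $G$ be the total gain of the $J$ renewals. We bound $G$ from both sides.

**Lemma 3.4.** *We have*
$$G\le(1+\mu)T\omega\sqrt{qJ}+\Bigl(\kappa\delta+\frac{(1+2\mu)\rho\omega}{1-\rho}\Bigr)J .$$

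*Proof.* We follow the trace of $X=MZ$. At the start of a renewal $\|Xa\|\le\kappa\|AZa\|<\kappa\delta$, so discarding $a$ changes the trace by at most $\kappa\delta$. In a refinement $v\perp a$, so the trace changes by $a^HMz=-a^He$, whose modulus is at most $\mu\|v\|$. Hence
$$\operatorname{Re}\operatorname{tr}X\ge G-\kappa\delta J-\mu\Lambda .$$

Now split $X=X'+X''$, both parts being zero at the start of the cycle. A refinement adds $Mza^H$ to $X''$. A renewal multiplies both parts on the right by $I-aa^H$ and then adds $M(z_1+\dots+z_T)a^H$ to $X'$.

The last term is orthogonal to $X'(I-aa^H)$ in the Frobenius inner product. Since $\|Mz\|\le(1+\mu)\|v\|$ for every call, it follows that
$$\|X'\|_F^2\le J\bigl((1+\mu)T\omega\bigr)^2,\qquad \|X''\|_*\le(1+\mu)\Lambda .$$
Moreover $X'=X'\Pi$, so $|\operatorname{tr}X|\le\sqrt q\,\|X'\|_F+\|X''\|_*$. Combining the two estimates of the trace with Lemma 3.3 completes the proof. ∎

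**Lemma 3.5.** *We have $G\ge\gamma TJ/4-9\Xi/\gamma^2$.*

*Proof.* Consider one renewal. Let $e_i$ and $\Pi_i$ be the inner residual and the projector at its $i$th accepted call. Let $\xi_i$ be the excess of that call for $i<T$, and put $\xi_T=0$. Since $a^Hv_i=1$, $a\in\operatorname{range}(\Pi_i)$, and $\|e_i\|\le\rho\|v_i\|$,
$$2\operatorname{Re}a^HMz_i=2-2\operatorname{Re}a^He_i\ge1-|a^He_i|^2\ge1-\rho^2\|v_i\|^2+\|\Pi_i^\perp e_i\|^2 .$$
For $i<T$, relations (3.3) and (3.5) give
$$\|\Pi_i^\perp e_i\|^2\ge\|v_{i+1}\|^2-1-6\xi_i\|v_i\|^2 .$$
For $i=T$ we drop this nonnegative term. Summing and using $\|v_1\|=1$, we find
$$2\operatorname{Re}a^HM\sum_{i=1}^Tz_i\ge\sum_{i=1}^T(\gamma-6\xi_i)\|v_i\|^2 .$$
Now $6\xi_i\le\gamma/2+18\xi_i^2/\gamma$ and $1\le\|v_i\|^2\le1/\gamma$. Each term on the right is therefore at least $\gamma/2-18\xi_i^2/\gamma^2$. The result follows by summing over the renewals. ∎

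This lemma is what allows $\mu$ to be close to one. The inputs of a renewal can be much longer than $a$, and so can their errors. Up to the excess, however, an input is long only because an earlier error was spent in directions orthogonal to $a$.

### 3.3. Effect of a restart

By (2.1), each recorded column has the form
$$d/\|v\|=Uw+e/\|v\|,\qquad \|w\|\le\beta+\mu\le2\beta .$$
We accordingly maintain, for the analysis only, a splitting $D=UW+E$. Initially $W=0$ and $E=0$. A record appends $w$ to $W$ and $e/\|v\|$ to $E$. A restart multiplies both matrices by $Y/\sqrt2$.

Let $W_0,E_0$ denote these matrices at the start of a cycle, and $W,E$ their values after its $m$th record. Induction over the cycles gives
$$\|E_0\|_F^2\le m,\qquad \|E\|_F^2\le2m,\qquad \|W_0\|_F^2\le4\beta^2m. \tag{3.6}$$
Set $\theta=m/k$, and define the *potential* of the cycle as $\Phi=\log\det(\theta I_k+W_0W_0^H)$. It equals $k\log\theta$ in the first cycle. By (3.6) and the arithmetic-geometric mean inequality, every cycle has
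$$\Phi\le k\log\theta+k\log(1+4\beta^2). \tag{3.7}$$

**Lemma 3.6.** *Suppose that a cycle with potential $\Phi$ ends in a restart, and let $\Phi_+$ be the potential of the next cycle. Then the final value of $\Xi$ satisfies*
$$\Xi\le(\alpha+1)\bigl(\Phi_+-\Phi+k\log(10+20\theta)\bigr).$$

*Proof.* Put $W_+=WY/\sqrt2$ and
$$\Gamma_0=\theta I+W_0W_0^H,\qquad \Gamma=\theta I+WW^H,\qquad \Gamma_+=\theta I+W_+W_+^H .$$
Number the records $t=1,\dots,m$, and scale the vectors of each record so that $\|v_t\|=1$. Let $\Pi_t$ be the projector just before record $t$, and let $\hat c_t=c_t/\|c_t\|$ and $h_t=U^H\hat c_t$. Define
$$H_t=(\alpha+1)\Gamma^{-1}+\sum_{s\ge t}h_sh_s^H,\qquad 1\le t\le m+1 .$$
By Lemma 3.1, the matrix $\sum_{s\ge t}\hat c_s\hat c_s^H$ has norm at most $\alpha+1$, and its range lies in $\operatorname{range}(\Pi_t^\perp)$. Hence, for $t\le m$,
$$H_t\preceq(\alpha+1)\bigl(\Gamma^{-1}+U^H\Pi_t^\perp U\bigr). \tag{3.8}$$

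We have $w_t^H\Gamma^{-1}w_t\le1$ because $w_tw_t^H\preceq\Gamma$. Also $\|\Pi_t^\perp Uw_t\|=\|c_t-\Pi_t^\perp e_t\|\le\|c_t\|+1$. Thus (3.8) yields
$$w_t^HH_tw_t\le(\alpha+1)(\|c_t\|+2)^2 .$$
On the other hand, $\|c_t\|=\hat c_t^Hd_t=h_t^Hw_t+\hat c_t^H\Pi_t^\perp e_t$, so
$$\|c_t\|-\|\Pi_t^\perp e_t\|\le|h_t^Hw_t|\le(h_t^HH_t^{-1}h_t)^{1/2}(w_t^HH_tw_t)^{1/2}.$$
From (3.1) we conclude that
$$\frac{\xi_t^2}{\alpha+1}\le h_t^HH_t^{-1}h_t=1-\frac{\det H_{t+1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t+1}} .$$
Sum over $t$, and use (3.8) with $t=1$ together with $\Gamma^{-1}\preceq\Gamma_0^{-1}$. With $K=U^H\Pi_1^\perp U$, this gives
$$\frac{\Xi}{\alpha+1}\le\log\frac{\det\Gamma}{\det\Gamma_0}+\log\det\bigl(I+\Gamma_0^{1/2}K\Gamma_0^{1/2}\bigr). \tag{3.9}$$

It remains to estimate the two terms. Since $\Pi_1$ projects onto the range of $UW_0+E_0$, we have $\Pi_1^\perp UW_0=-\Pi_1^\perp E_0$. Therefore
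$$\operatorname{tr}(K\Gamma_0)\le\theta k+\|E_0\|_F^2\le2\theta k,$$
and the last term of (3.9) is at most $k\log(1+2\theta)$.

Next, $UW$ has rank at most $k$, so the Eckart–Young theorem gives $\|D(I-YY^H)\|_F\le\|E\|_F$. It follows that $\|W(I-YY^H)\|_F\le2\|E\|_F$. The positive semidefinite matrix $F=W(I-YY^H)W^H$ thus has trace at most $8\theta k$. Since $\Gamma\preceq2\Gamma_++F$ and $\Gamma_+\succeq\theta I$,
$$\det\Gamma\le\det(2\Gamma_+)\Bigl(1+\frac{\operatorname{tr}F}{2\theta k}\Bigr)^k\le10^k\det\Gamma_+ .$$
Substitution in (3.9) proves the lemma. ∎

### 3.4. Convergence with bounded storage

Given $\mu<\nu<1$, we choose
$$\rho=\frac{\mu+\nu}2,\qquad T=\lceil56\gamma^{-5/2}\rceil,\qquad \alpha=\frac{512\,T}{\gamma^3},\qquad m=\theta k, \tag{3.10}$$
where $\theta$ is the smallest positive integer such that
$$\theta\ge2\alpha+c_0(\alpha+1)\bigl(1+\log(10+20\theta)\bigr),\qquad c_0=\frac{288}{\gamma^3}+\frac{18}{(\rho-\mu)^2}. \tag{3.11}$$
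Since $\gamma\ge1-\rho\ge(\nu-\mu)/2$, the numbers $T$, $\alpha$, and $\theta$ are bounded by polynomials in $1/(\nu-\mu)$.

**Theorem 3.7.** *Let Assumption 2.1 hold and let $\mu<\nu<1$. Run Algorithm 1 with the parameters (3.10)–(3.11) and*
$$0<\delta\le\min\{1/\kappa,\ (\nu-\rho)/\beta\}$$
*on any finite or infinite sequence of right-hand sides. There is a constant $C_*$, depending only on $\nu-\mu$ and polynomial in its reciprocal, such that:*

*(i) at most $C_*k$ vectors of length $n$ are stored;*

*(ii) every outer step terminates and multiplies the residual norm by at most $\nu$;*

*(iii) the whole run contains at most $\log(1+4\beta^2)$ restarts and at most*
$$N_0=C_*\,k\,\log(2\beta)\,\log(2/\delta)$$
*extra calls.*

*In particular, the residuals of $p$ systems are reduced by factors $\varepsilon_1,\dots,\varepsilon_p\in(0,1)$ within*
$$\sum_{s=1}^p\Bigl\lceil\frac{\log(1/\varepsilon_s)}{\log(1/\nu)}\Bigr\rceil+N_0 \tag{3.12}$$
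*calls. For the largest admissible $\delta$, we have $N_0=O(k\log(2\beta)\log(2\beta\kappa))$.*

*Proof.* Statement (i) follows from section 2.4, and the reduction factor in (ii) follows from Lemma 3.2. The rest is proved in three parts.

*Part I: Renewals.* Consider any instant of the kind fixed in section 3.2. We combine Lemmas 3.4 and 3.5, using $\kappa\delta\le1$, $\omega\le\gamma^{-1/2}$, and $1-\rho\ge\gamma/2$. This gives
$$\frac{\gamma TJ}4\le2T\sqrt{qJ/\gamma}+7\gamma^{-3/2}J+\frac{9\Xi}{\gamma^2}.$$
The choice of $T$ ensures that $7\gamma^{-3/2}\le\gamma T/8$. Also $2\sqrt{qJ/\gamma}\le\gamma J/16+16q/\gamma^2$. With the choice of $\alpha$ and Lemma 3.1, we obtain
$$TJ\le\frac{256\,Tq+144\,\Xi}{\gamma^3}\le\frac{\alpha k+m}2+\frac{144\,\Xi}{\gamma^3}. \tag{3.13}$$

*Part II: Restarts.* Suppose that a cycle reaches $m$ records. Let $J$ count its completed renewals, and give $\Xi$ its final value. Inequality (3.13) holds at the end of the last completed renewal, and trivially if there is none. It remains true afterwards because $\Xi$ does not decrease.

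At most $T(J+1)$ records come from accepted calls, allowing for an unfinished renewal. By (3.2), at most $9\Xi/(\rho-\mu)^2$ come from rejected calls. Hence (3.13) gives
$$m\le\alpha k+2T+c_0\Xi\le2\alpha k+c_0\Xi .$$
Together with Lemma 3.6 and (3.11), this forces $\Phi_+-\Phi\ge k$. By (3.7) there can be at most $\log(1+4\beta^2)$ restarts.

*Part III: Extra calls.* In any cycle, finished or not, $\Xi\le m$ and $\alpha k\le m$. Thus (3.13) implies $TJ\le145m/\gamma^3$. The extra calls of the cycle consist of

- at most $m$ rejected calls,
- at most $T(J+1)$ accepted calls in renewals,
- $L$ accepted calls in refinements, and
- at most one accepted call of step 1 that is abandoned at the restart.

By Lemma 3.3, $L\le J\log(1+\gamma^{-1}\delta^{-4})/(1-\rho)$. The cycle therefore contains $O(k\log(2/\delta))$ extra calls, with a constant that is polynomial in $1/(\nu-\mu)$. There are at most $1+\log(1+4\beta^2)=O(\log(2\beta))$ cycles, which proves (iii). An outer step that did not terminate would make infinitely many extra calls, so (ii) follows as well. ∎

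#### 3.4.1. Unknown conditioning

The constant $\kappa$ is the hardest one to estimate in advance, and the method can do without it.

**Corollary 3.8.** *Suppose that Assumption 2.1 holds, that $\mu<\nu<1$, and that only $k,\mu,\beta$ are known. The factor $\nu$ can still be attained with $O(k)$ vectors and $O(k\log(2\beta)\log(2\beta\kappa))$ extra calls, with constants depending only on $\nu-\mu$.*

*Proof.* Start with $\delta_0=(\nu-\rho)/\beta\le1/2$. Whenever the current run has made more than $N_0+1$ calls besides its regular ones, square $\delta$ and initialize again, keeping $x$ and $r$. The storage bound and Lemma 3.2 do not depend on $\kappa$. No further change occurs once $\delta\le1/\kappa$, so the final $\delta$ is at least $\min\{\delta_0,\kappa^{-2}\}$. The values of $\log(1/\delta)$ form a geometric progression, and the last run dominates the total bound. ∎

#### 3.4.2. About accurate inner solves

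The constants (3.10)–(3.11) cover every $\mu<1$ and are far too large for practical use. For small $\mu$ we may take $T=\alpha=1$ and never restart, which we indicate by $m=\infty$. Then $\Pi$ simply projects onto the span of the rejected defects. The matrices $D$ and $S$ need not be stored, and $k$ need not be known.

**Theorem 3.9.** *Let Assumption 2.1 hold with $2\mu\le\rho\le1/5$, and let $\kappa\delta\le1/20$. With $T=\alpha=1$ and $m=\infty$, Algorithm 1 always satisfies*
$$\operatorname{rank}\Pi\le q_*:=k\,\frac{\log(\beta/\mu)}{\log\bigl(\rho/(\sqrt2\,\mu)\bigr)},$$
*and so stores at most $3q_*+O(1)$ vectors. Every outer step multiplies the residual norm by at most $\rho+\beta\delta$. The total number of extra calls is at most*
$$q_*\Bigl(5+\frac{4\log(1+\delta^{-4})}{\log(1/\rho)}\Bigr).$$

For example, $\mu=1/100$, $\rho=1/5$, and $\beta=2$ give $q_*=2k$.

*Proof.* Here $q=\operatorname{rank}\Pi$ is the number of rejected calls. As $q_*\ge k$, we may suppose that $q>k$. Let $\hat D$ have the columns $d/\|v\|$ of these calls. Each column is at distance more than $\rho$ from the span of its predecessors, so $\det(\hat D^H\hat D)>\rho^{2q}$.

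The squares of the $k$ largest singular values of $\hat D$ sum to at most $q\beta^2$. By (2.1), the squares of the others sum to at most $q\mu^2$. Therefore
$$\rho^{2q}<\Bigl(\frac{q\beta^2}{k}\Bigr)^k\Bigl(\frac{q\mu^2}{q-k}\Bigr)^{q-k}\le2^q\beta^{2k}\mu^{2(q-k)},$$
where we used that the binary entropy is at most $\log2$. This proves $q\le q_*$.

Each renewal submits $v_1=a$ and so has gain at least $1-\mu\ge0.9$. Lemma 3.4 with $\omega=1$ gives
$$0.9J\le1.1\sqrt{qJ}+(0.05+0.3)J,$$
that is, $J\le4q$. There are $q+J+L$ extra calls, and Lemmas 3.2 and 3.3 complete the proof. ∎

## 4. Further features of the method

We first show that both terms of (3.12) are needed, and that so is a storage of order $k$. We then allow the matrix to change.

### 4.1. Computational cost

We consider all methods whose approximate solutions lie in the span of the preconditioned vectors and of a subspace $\mathcal Z_0$ retained from earlier work. With zero initial guesses, this class includes FGMRES-DR, FGCRO-DR, and Algorithm 1. The vectors submitted to the preconditioner are unrestricted. As in the worst-case constructions of [15, 12], each inner error will point in a new direction.

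**Theorem 4.1.** *Let $0<\mu<1$ and $\kappa\ge1$. Let $A=I-(1-1/\kappa)UU^H$, where $U\in\mathbb C^{n\times k}$ has orthonormal columns. Let $b_1,\dots,b_p$ be orthonormal vectors orthogonal to $\mathcal Z_0$. Suppose that the first $k'$ of them lie in $\operatorname{range}(U)$ and that the others are orthogonal to it. Given $\varepsilon_s>0$ with $\sum_s\varepsilon_s\le1/2$, put*
$$N_*=\frac{\sum_{s=1}^p\log(1/\varepsilon_s)+k'\log\kappa-\log2}{\log(1/\mu)} .$$
*If $n\ge k+p+\dim\mathcal Z_0+2N_*$, there is a preconditioner satisfying Assumption 2.1, with $M=I$ and $\beta=2$, for which the following holds. Whenever $x_s\in\mathcal Z_0+\operatorname{span}(z_1,\dots,z_N)$ and $\|b_s-Ax_s\|\le\varepsilon_s$ for all $s$, we have $N\ge N_*$.*

*Proof.* Calls with $v=0$ return zero and may be ignored. At call $j\le N_*$, choose a unit vector $f_j$ orthogonal to $\operatorname{range}(U)$, to $\mathcal Z_0$, to all $b_s$, to $v_1,\dots,v_j$, and to $f_1,\dots,f_{j-1}$. Return
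$$z_j=(1-\mu^2)v_j+\mu\sqrt{1-\mu^2}\,\|v_j\|f_j .$$
Then $\|v_j-z_j\|=\mu\|v_j\|$, $\|z_j\|\le\|v_j\|$, and $f_j^Hz_j=\mu\|z_j\|$. Later calls return $z=v$. Since $\|A\|\le1$, Assumption 2.1 holds as claimed.

Suppose that $N<N_*$. Collect the vectors $b_s$, $x_s$, $f_j$, and $z_j$ in matrices $B$, $X$, $F$, and $Z_N$. Put
$$R=B-AX,\qquad \tilde Z=[B,F]^HZ_N,\qquad \tilde X=[B,F]^HX .$$
Because $[B,F]$ is orthogonal to $\mathcal Z_0$, we have $\operatorname{range}(\tilde X)\subseteq\operatorname{range}(\tilde Z)$. Write $\operatorname{vol}(Y)=\det(Y^HY)^{1/2}$, and let $\Omega$ select the last $N$ coordinates.

The matrix $\Omega\tilde Z=F^HZ_N$ is triangular. By Hadamard's inequality,
$$\operatorname{vol}(\Omega\tilde Z)=\mu^N\prod_j\|z_j\|\ge\mu^N\operatorname{vol}(\tilde Z)>0 .$$
The singular values of $\Omega$ on $\operatorname{range}(\tilde Z)$ are thus at most one and have product at least $\mu^N$. By interlacing, the same holds on every subspace of $\operatorname{range}(\tilde Z)$. Hence
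$$\operatorname{vol}(\Omega\tilde X)\ge\mu^N\operatorname{vol}(\tilde X). \tag{4.1}$$

Since $F^HA=F^H$, we have $\Omega\tilde X=-F^HR$, so $\operatorname{vol}(\Omega\tilde X)\le\prod_s\varepsilon_s$. Furthermore,
$$B^HX=\operatorname{diag}(\kappa I_{k'},I_{p-k'})\,(I-B^HR).$$
The moduli of the eigenvalues of $B^HR$ sum to at most $\|R\|_*\le1/2$. Therefore $\operatorname{vol}(\tilde X)\ge|\det B^HX|\ge\kappa^{k'}/2$. Now (4.1) gives $\mu^N\le2\kappa^{-k'}\prod_s\varepsilon_s$, which contradicts $N<N_*$. ∎

Take $\mathcal Z_0=\{0\}$ and $k'=k\le p$, with tolerances and dimension as in the theorem. For fixed $\mu$, $\nu$, and $\beta\ge2$, the bound (3.12) with the largest admissible $\delta$ is then optimal up to a constant factor, even among methods with unlimited storage. The coefficient of $\sum_s\log(1/\varepsilon_s)$ in (3.12) tends to the optimal one as $\nu$ decreases to $\mu$.

### 4.2. Storage requirements

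Suppose that a method of the same class carries only a subspace $\mathcal Z_0$ of dimension less than $k$ from one system to the next. Then $\operatorname{range}(U)$ contains a unit vector orthogonal to $\mathcal Z_0$, which may be the next right-hand side. Let $\varepsilon\le1/2$ and let $n$ be large enough. Theorem 4.1 with $p=k'=1$ shows that this system can require
$$\frac{\log(1/\varepsilon)+\log(\kappa/2)}{\log(1/\mu)}$$
calls. The argument can be repeated for every system. At least $k$ vectors must therefore be retained if the cost due to $\kappa$ is to be paid only once, and the storage in Theorem 3.7 has the optimal order.

### 4.3. Solution of sequences with changing matrices

Consider systems $A_sx=b_s$, $s=1,\dots,p$, which become available one at a time. We measure their total variation by
$$V=\sum_{s=1}^{p-1}\|A_{s+1}A_s^{-1}-I\| .$$

**Corollary 4.2.** *Suppose that each $A_s$ has a preconditioner satisfying Assumption 2.1 with common constants $k,\mu,\beta,\kappa$; the matrices $M$ may be unrelated. Suppose also that one earlier matrix and its preconditioner can be kept available. Let $\mu<\nu<\nu'<1$, and let $N_0$ be as in Theorem 3.7. Without knowledge of $V$, the residuals can be reduced by factors $\varepsilon_s\in(0,1)$ using $O(k)$ vectors and at most*
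$$\sum_{s=1}^p\Bigl\lceil\frac{\log(1/\varepsilon_s)}{\log(1/\nu')}\Bigr\rceil+\Bigl(1+\frac{V}{\log(1+\nu'-\nu)}\Bigr)(N_0+1)$$
*calls, plus one product with the current matrix per outer step.*

*Proof.* Keep an index $i\le s$, initially $i=1$, and run Algorithm 1 with $A_i$ and its preconditioner. Given a residual $r$ of system $s$, compute the correction $\Delta x$ of one outer step. Use it if $\|r-A_s\Delta x\|\le\nu'\|r\|$. Otherwise discard it, set $i=s$, and initialize Algorithm 1 again.

Since $A_i\Delta x$ is an orthogonal projection of $r$,
$$\|r-A_s\Delta x\|\le\bigl(\nu+\|A_sA_i^{-1}-I\|\bigr)\|r\| .$$
Moreover,
$$1+\|A_sA_i^{-1}-I\|\le\exp\sum_{j=i}^{s-1}\|A_{j+1}A_j^{-1}-I\| .$$
Each discarded correction thus accounts for more than $\log(1+\nu'-\nu)$ of the variation, and the corresponding index ranges are disjoint. Each run of Algorithm 1 contains at most $N_0$ extra calls and at most one discarded step. ∎

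## 5. Conclusion and perspectives

Under Assumption 2.1, variable preconditioning, deflated restarting, and recycling can be combined with a full convergence guarantee. For any inner tolerance $\mu<1$, a preconditioning error of rank $k$ is removed with $O(k)$ vectors, at a cost that is logarithmic in $\kappa$ and is paid once for all right-hand sides. Any convergence factor above the ideal one can be attained. The harmonic Ritz restarts of FGMRES-DR and FGCRO-DR do not have this property. This is a worst-case statement, and it is compatible with their good behavior in the experiments of [7, 11].

Several questions remain. We have not tested the method numerically or analyzed rounding errors, and the general constants need to be reduced substantially. For large $\beta$ our bound contains a product of two logarithms, and we do not know whether their sum would suffice. Finally, Assumption 2.1 requires one fixed reference matrix. It would be valuable to cover preconditioners whose action on the $k$ difficult directions varies by large factors, as may happen when a few GMRES steps on $A$ itself serve as the inner solver.
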